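# The Exact Number of Messages in Cost-Independent Linear Price Protocols for Disturbed Resource Allocation Over Weight-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how far price-based resource allocation for disturbed multi-agent systems can be freed from knowledge of the costs. The price protocols considered are linear, time-invariant, identical across agents and resources, settle under constant balanced inputs, and have nonnegative direct gains. The controllers are driven by marginal cost plus price. For every strongly connected weight-balanced digraph with Laplacian $L$, we determine how many scalars per resource an agent must broadcast for one design to handle all smooth strongly convex costs in all dimensions. The answer is one for uniformly weighted complete graphs, two for the other graphs on which $L^2+qL^TL^2$ is symmetric for some real $q$, and three for all the rest. The matching algorithms converge exponentially. The lower bound uses two resources, quadratic costs and one disturbance frequency, and it allows nonlinear and centralized controllers. For the two-message protocol of Li, Deng and Nian, we show that no gains are cost-independent unless $L=L^T$, and we find the sharp gain threshold in terms of strong convexity and algebraic connectivity.

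**Index Terms**—Distributed optimization, resource allocation, disturbance rejection, weight-balanced digraphs, lower bounds.

## I. INTRODUCTION

Cost functions in a multi-agent system are private, so a distributed algorithm should ideally be designed without them. Undirected graphs permit this. The algorithm of Kia, Cortés and Martínez converges for all positive gains and all smooth strongly convex costs [2, Theorem 6], and initialization-free resource allocation algorithms are given in [3].

Weight-balanced digraphs are harder. Gharesifard and Cortés [4] showed that the undirected saddle-point dynamics can fail on them. The gain conditions for digraphs in [2], [4], [5] involve constants of the costs, and the design in [6] uses passivity indices computed from the costs. Other approaches adapt the gains online [7] or broadcast the gradients themselves [8]. The examples of failure in [4], [6] concern particular algorithms on particular graphs.

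External disturbances can be rejected by internal models [9]. Li, Deng and Nian [1] applied this idea to resource allocation over weight-balanced digraphs. Each of their agents broadcasts two scalars per resource to form a price, and feeds marginal cost plus price to an internal-model controller. Their proof restricts the gains in terms of the strong convexity constant $\omega$, the gradient Lipschitz constant $\theta$, $\|L\|$ and the connectivity $\hat\lambda_2$.

We ask whether this architecture can work without information about the costs. The contributions are as follows.

(i) We construct a three-message protocol that gives exponential convergence for all smooth strongly convex costs. Its tuning uses only a lower bound on $\hat\lambda_2$ and the disturbance model (Theorem 1).

(ii) Within the class of linear price protocols defined in Section II-B, we determine the least number of messages on every strongly connected weight-balanced digraph (Theorem 2). For example, uniformly weighted rings with at least five nodes need two messages if they are undirected or one-way. They need three if the two directions have different positive weights.

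(iii) For the protocol of [1], with gains $k_1,k_2$, we show that dependence on the costs is unavoidable on every graph with nonsymmetric weights, already for two resources (Theorem 3). With enough controller gain, dependence on $\theta$ and $\|L\|$ is avoidable: the sharp threshold is $\omega|k_2-1|\hat\lambda_2=2k_1$ (Theorem 4).

The lower bounds do not cover adaptive protocols, protocols that broadcast gradients, or agent-specific protocols.

Several classical ideas are used. Our protocols cascade dynamic average consensus filters [10] and add a local feedforward term to obtain passivity, in the spirit of [6]. A transmission zero at a disturbance frequency is the standard obstruction to regulation [11]. The symmetry condition in Lemma 5 is analogous to the symmetry of the residue of a positive real matrix at the origin [12]. It needs a separate proof because the test loads here must be Hessians of separable costs.

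Section II formulates the problem, Section III contains the algorithms and lower bounds, and Section IV concludes.

*Notations:* $\mathbf 1$ is the vector of $N$ ones, $J=\mathbf 1\mathbf 1^T/N$ and $\Pi=I-J$. The imaginary unit is $\mathbf i$, $X^H$ is the conjugate transpose, and $\operatorname{He}X=(X+X^H)/2$. A bar denotes an average over agents. Network matrices act on each resource separately, and factors $\otimes I_n$ are usually omitted.

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

Throughout, $\mathcal G$ is a strongly connected weight-balanced digraph with $N\ge2$ nodes, weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $L$. Thus $L_{ij}=-a_{ij}$ for $i\ne j$, and $LJ=JL=0$. The second smallest eigenvalue of $L+L^T$ is $\hat\lambda_2>0$. We write $L^{-1}$ for the inverse of $L$ on $\mathbf 1^\perp$, extended by zero.

If $0<\gamma\le\hat\lambda_2/2$, then $\operatorname{He}L\succeq\gamma I$ on $\mathbf 1^\perp$. Hence on $\mathbf 1^\perp$, for $a>0$ and real $\nu$,
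$$\operatorname{He}(\mathbf i\nu I+aL)^{-1}\succeq0,\qquad \|(\mathbf i\nu I+aL)^{-1}\|\le\frac1{a\gamma}.\tag{1}$$

A differentiable function $f$ is $\omega$-strongly convex if $(x-x')^T(\nabla f(x)-\nabla f(x'))\ge\omega\|x-x'\|^2$ for all $x,x'$.

### B. Problem Formulation

The allocation $x_i\in\mathbb R^n$ of agent $i$ obeys
$$\dot x_i=u_i+d_i.\tag{2}$$
Each coordinate of $d_i$ is an arbitrary solution of $p(\mathrm d/\mathrm dt)d=0$, where $p$ is a known real monic polynomial with simple roots on the imaginary axis. Equivalently, $\dot\tau_i=\Phi\tau_i$ and $d_i=\Psi\tau_i$ coordinatewise, with $\Phi$ the companion matrix of $p$ and $\Psi=[1\ 0\ \cdots\ 0]$. This is the model [1, (5)] on which the controller of [1] is built.

The goal is to reach the solution $x^*$ of
$$\min\sum_i f_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_ib_i.\tag{3}$$
The local resources $b_i$ are constant. (In [1], resources and disturbances share one symbol.)

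**Assumption 1.** For some $\omega,\theta>0$, every $f_i$ is $\omega$-strongly convex and has a $\theta$-Lipschitz gradient.

The solution is then unique, and $\nabla f_i(x_i^*)=-y^*$ for a common $y^*\in\mathbb R^n$.

A *price protocol with $r$ messages* turns the mismatches $e_i=x_i-b_i$ into prices $y_i$. For each resource, every agent runs
$$\begin{aligned}\dot\xi_i&=A\xi_i+Be_i+E\ell_i,& w_i&=C_w\xi_i+D_we_i\in\mathbb R^r,\\ y_i&=C\xi_i+De_i+D_\ell\ell_i,&\ell_i&=\textstyle\sum_ja_{ij}(w_i-w_j).\end{aligned}\tag{4}$$
The state $\xi_i$ may have any finite dimension, and the real matrices may depend on $\mathcal G$ in any way. The protocol is *admissible* on $\mathcal G$ if the following hold.

- **(P1)** For constant $e$ with $\bar e=0$ and any initial state, $\xi$ converges and $y_i-y_j\to0$.
- **(P2)** For $e\equiv\mathbf 1$, the prices tend to $+\infty$.
- **(P3)** The direct gains $D$ and $D_\ell D_w$ are nonnegative.

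Thus prices agree when demand meets supply, and rise under persistent excess demand.

A *residual controller* is any causal map from the signals $v_i=\nabla f_i(x_i)+y_i$, $i=1,\dots,N$, to $u$. It may be nonlinear, time-varying or centralized. It *solves* (3) if, for all $x(0)$, $\xi(0)$ and all disturbances, closed-loop solutions exist on $[0,\infty)$ and all of them satisfy $x\to x^*$.

An admissible protocol is *cost-independent* on $\mathcal G$ if, for every $n$ and $p$, one residual controller solves (3) for all resources and all costs satisfying Assumption 1. Our task is to find $r^*(\mathcal G)$, the least number of messages of such a protocol.

Let $M(s)$ be the $N\times N$ transfer matrix from $e$ to $y$.

**Lemma 1.** For an admissible protocol, $y$ is the sum of a term $\sigma\mathbf 1$, where $\dot\sigma=\kappa\bar e$ with $\kappa>0$, and the output of an exponentially stable system driven by $e$. That system has transfer matrix $W(s)=M(s)-\kappa J/s$. Moreover,
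$$M=m_0J+M_\perp,\quad m_0(s)=\frac\kappa s+O(1),\quad M_\perp(s)=\Pi M_\perp(s)\Pi=sK+O(s^2)\tag{5}$$
for a real matrix $K$, and $(sI-A)^{-1}$ has at most a simple pole at $0$.

*Proof:* All matrices of the network have the form $I\otimes X+L\otimes Y$, so $M$ commutes with $J$. By (P1) with $e=0$, the state space splits into the kernel of the system matrix and a stable invariant subspace. On the kernel, the output is a multiple $\sigma\mathbf 1$.

The derivative of the kernel component is linear in $e$, and by (P1) it vanishes when $\bar e=0$. Thus $\dot\sigma=\kappa\bar e$, and (P2) gives $\kappa>0$. For $e\perp\mathbf 1$, the vector $W(0)e$ is orthogonal to $\mathbf 1$, and by (P1) it is also parallel to $\mathbf 1$. It therefore vanishes, which proves (5).

Finally, equal initial states with $e=0$ evolve by $\dot\xi_i=A\xi_i$. Hence $e^{At}$ converges, which gives the last claim. ∎

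## III. MAIN RESULT

Subsections III-A and III-B construct and analyze the algorithms. Subsection III-C proves that their message counts are optimal. Subsection III-D treats the protocol of [1].

### A. Distributed Algorithm Design

Choose $G$ so that $F=\Phi+G\Psi$ is Hurwitz. We use the controller of [1] with a gain $k>0$, which equals $1$ there:
$$u_i=-kv_i-\Psi\eta_i,\qquad\dot\eta_i=F\eta_i+Gu_i.\tag{6}$$
Define the finite constant
$$k_0=\sup_{\nu\in\mathbb R}\,(1+\nu^2)\,|\Psi(\nu^2I+F^2)^{-1}G|.$$

Consider the following protocols with one, two and three messages:
$$\dot z=e-\lambda^{-1}L(e+z),\qquad y^0=z;\tag{7a}$$
$$\dot z^1=e-Lz^1,\quad\dot z^2=\dot z^1-Lz^2,\qquad y^0=z^2+qLz^2;\tag{7b}$$
$$\dot z^1=e-Lz^1,\quad\dot z^2=\dot z^1-2Lz^2,\quad\dot z^3=\dot z^2-3Lz^3,\qquad y^0=z^3.\tag{7c}$$
Superscripts on $z$ and $y$ are labels. A derivative on a right-hand side abbreviates the locally available expression that defines it. In each case the price is
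$$y=y^0+c(e-z^0),\qquad\dot z^0=e-z^0,\tag{8}$$
which needs no further communication.

Protocol (7b) is intended for graphs on which
$$L^2+qL^TL^2\ \text{ is symmetric}.\tag{9}$$
Since $(L^T)^2(L^{-2}+qL^{-1})L^2$ is the transpose of this matrix, (9) holds if and only if $L^{-2}+qL^{-1}$ is symmetric.

### B. Convergence Analysis

We first give a frequency-domain condition for convergence.

**Lemma 2.** Let Assumption 1 hold. Suppose that an admissible protocol has $W(0)=0$ and that, for some $\mu<\omega$,
$$\operatorname{He}W(\mathbf i\nu)\succeq\Big(\frac{k_0}k\,\frac{\nu^2}{1+\nu^2}-\mu\Big)I\quad\text{for all real }\nu.\tag{10}$$
Then under (6), $x\to x^*$ exponentially for all initial states and disturbances.

*Proof:* Put $\tilde x=x-x^*$, $\tilde\sigma=\sigma-y^*$, $h_i=\nabla f_i(x_i)-\nabla f_i(x_i^*)$ and $\zeta_i=\eta_i-\tau_i-G\tilde x_i$. Since $\dot\tau_i=F\tau_i-Gd_i$,
$$\dot\zeta_i=F\zeta_i+FG\tilde x_i,\qquad\dot{\tilde x}_i=-kv_i-\Psi(\zeta_i+G\tilde x_i).$$
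Shift the stable system of Lemma 1 by its equilibrium for the input $x^*-b$. Its output at that equilibrium is zero, because $W(0)=0$. Let $\chi$ collect the shifted state and $\zeta$. Then
$$\dot{\tilde x}=-k(h+\mathbf 1\otimes\tilde\sigma+o),\qquad\dot{\tilde\sigma}=\kappa\bar{\tilde x},\tag{11}$$
where $o$ is the output of an exponentially stable linear system with state $\chi$, input $\tilde x$ and transfer matrix
$$W_1(s)=W(s)+k^{-1}s\Psi(sI-F)^{-1}G\cdot I.$$

The real part of $\mathbf i\nu\Psi(\mathbf i\nu I-F)^{-1}G$ is $\nu^2\Psi(\nu^2I+F^2)^{-1}G$. So (10) gives $\operatorname{He}W_1(\mathbf i\nu)\succeq-\mu I$.

Let $\|\cdot\|_T$ be the norm of $L^2[0,T]$. Below, $C_1,C_2,\dots$ are constants independent of $T$ and of the initial state. Split $o$ into its forced and free responses, and apply Parseval's identity to the input truncated at $T$. This gives
$$\int_0^T\tilde x^To\,dt\ge-\mu\|\tilde x\|_T^2-C_1\|\chi(0)\|\,\|\tilde x\|_T.$$
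The function $V=\|\tilde x\|^2/(2k)+N\|\tilde\sigma\|^2/(2\kappa)$ satisfies $\dot V\le-\omega\|\tilde x\|^2-\tilde x^To$. Therefore
$$V(T)+(\omega-\mu)\|\tilde x\|_T^2\le V(0)+C_1\|\chi(0)\|\,\|\tilde x\|_T.$$

Write $X=(\tilde x,\tilde\sigma,\chi)$. The last inequality and the stability of the $\chi$-system bound $\sup_t\|X(t)\|$, $\|\tilde x\|_T$ and $\|\chi\|_T$ by $C_2\|X(0)\|$. Since $\|h\|\le\theta\|\tilde x\|$, (11) also gives
$$\frac{d}{dt}\,\tilde\sigma^T\bar{\tilde x}\le-\frac k2\|\tilde\sigma\|^2+C_3(\|\tilde x\|^2+\|\chi\|^2).$$
Integrating, we obtain $\|X\|_T\le C_4\|X(0)\|$.

The system for $X$ is autonomous, so $\|X(T)\|\le C_2\|X(t)\|$ for $t\le T$. Hence $T\|X(T)\|^2\le C_2^2C_4^2\|X(0)\|^2$. Thus $\|X\|$ at least halves over each interval of length $4C_2^2C_4^2$, and convergence is exponential. ∎

**Theorem 1.** Use (6) with $k\ge k_0$, the price (8), and one of the following:

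(a) protocol (7a) with $c\ge1$, when $L=\lambda\Pi$;

(b) protocol (7b), when (9) holds, with $c$ above a constant depending only on $L$ and $q$;

(c) protocol (7c) with $c\ge1+2/\gamma+1/(6\gamma^3)$, on any $\mathcal G$ with $\hat\lambda_2\ge2\gamma>0$.

Then the protocol is admissible. Moreover, $x\to x^*$ exponentially for all $n$, all costs satisfying Assumption 1, and all resources, initial states and disturbances.

*Proof:* In (7), the average of each state has derivative $\bar e$, and the components in $\mathbf 1^\perp$ form a stable cascade. Thus $\kappa=1$ and $W=W^0+\frac{cs}{s+1}I$. In the three cases, $W^0$ equals
$$0,\qquad s(I+qL)(sI+L)^{-2}\Pi,\qquad s^2\prod_{j=1}^3(sI+jL)^{-1}\,\Pi.$$
So $W(0)=0$ and (P1)–(P3) hold. The term $cs/(s+1)$ has real part $c\nu^2/(1+\nu^2)$ at $s=\mathbf i\nu$. By Lemma 2 with $\mu=0$, it suffices to show that
$$\operatorname{He}W^0(\mathbf i\nu)\succeq-(c-1)\frac{\nu^2}{1+\nu^2}I.$$

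Case (a) is immediate.

In case (b), $W^0(\mathbf i\nu)=\mathbf i\nu(L^{-2}+qL^{-1})+O(\nu^2)$, and the first term is skew-Hermitian by (9). So $\operatorname{He}W^0(\mathbf i\nu)$ is $O(\nu^2)$ near zero and bounded everywhere. The inequality follows for large $c$.

In case (c), (1) gives $\|W^0(\mathbf i\nu)\|\le\nu^2/(6\gamma^3)$. On $\mathbf 1^\perp$ we also have
$$W^0(s)=\tfrac12(sI+L)^{-1}-4(sI+2L)^{-1}+\tfrac92(sI+3L)^{-1},$$
so (1) gives $\operatorname{He}W^0(\mathbf i\nu)\succeq-(2/\gamma)I$. Averaging these two lower bounds with weights $1/(1+\nu^2)$ and $\nu^2/(1+\nu^2)$ gives the inequality. ∎

### C. Lower Bound

Call $s\ne0$ *critical* if $H+M(s)\otimes I_n$ is singular for some $H=\operatorname{diag}(H_1,\dots,H_N)$ with real symmetric positive definite $n\times n$ blocks. Unless stated otherwise, $n=2$.

**Lemma 3.** Suppose that $\mathbf i\nu$, $\nu>0$, is critical for an admissible protocol, in any dimension $n$. For the corresponding costs $f_i(x)=\frac12x^TH_ix$, with $b=0$ and $p(s)=s^2+\nu^2$, no residual controller solves (3). This includes controllers that know the costs.

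*Proof:* Let $\hat x\ne0$ be a null vector. By (P1), $\mathbf i\nu$ is not an eigenvalue of the protocol's system matrix. So the input $x'(t)=\operatorname{Re}(\hat xe^{\mathbf i\nu t})$ has a periodic state response $\xi'$, whose output is $y'=-Hx'$.

Take any closed-loop solution. Add $x'$ to $x$, $\xi'$ to $\xi$, and the allowed disturbance $\dot x'$ to $d$. The residual $v$ is unchanged, hence so is $u$, and we obtain another closed-loop solution. The two allocations cannot both converge to $x^*$. ∎

The next lemma constructs critical points. One resource extracts energy from the asymmetry of $K$. The other carries an almost uniform price oscillation, which shares that energy among the agents.

**Lemma 4.** Let $M$ be a real rational matrix of the form (5), with $\kappa>0$. Suppose that real vectors $\alpha,\beta\perp\mathbf 1$ and a number $c_0$ satisfy
$$\alpha^TK\beta>0,\qquad\beta_ig_i<0\ \text{ for all }i,\qquad\text{where }g=K\alpha+c_0\mathbf 1.\tag{12}$$

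(a) If $\beta^TK\beta>0$, then $\mathbf i\nu$ is critical for every sufficiently small $\nu>0$.

(b) If $\operatorname{He}K\succeq0$, then some $s$ with $\operatorname{Re}s>0$ is critical.

*Proof:* Multiplying $(\alpha,c_0)$ by a small $\varepsilon>0$, we may assume that
$$\alpha^TK\beta>\sum_i\alpha_i^2|g_i|/|\beta_i|,\tag{13}$$
because the two sides scale as $\varepsilon$ and $\varepsilon^3$. In case (a) we may also assume that $\alpha^TK\alpha+\beta^TK\beta>0$.

Take $\varphi=\pi/2$ in case (a), and $\varphi$ slightly below $\pi/2$ in case (b). Put $w=\alpha+\mathbf i\beta$ and $w'=e^{\mathbf i\varphi}Kw+\mathbf ic_0\mathbf 1$. Since $\beta^TK\alpha=\beta^Tg<0$, in both cases
$$\Lambda:=\frac{\operatorname{Im}(w^Hw')}{\sin\varphi}=\alpha^TK\alpha+\beta^TK\beta+(\alpha^TK\beta-\beta^TK\alpha)\cot\varphi>0.$$

Let $s=\delta e^{\mathbf i\varphi}$ with $\delta>0$ small. For parameters $\rho>0$ and $a\in\mathbb C^N$ with $\mathbf 1^Ta=0$, define amplitudes for the two resources by
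$$x^{(1)}=\frac{\sqrt\rho}{m_0(s)}\mathbf 1+\frac\delta{\sqrt\rho}a,\qquad x^{(2)}=w+\frac{\mathbf ic_0\delta}{m_0(s)}\mathbf 1,\qquad y^{(j)}=M(s)x^{(j)}.\tag{14}$$
Set $t_i=\rho e^{\mathbf i\varphi}/\kappa+a_i$. By (5), the vectors $x^{(1)}/\delta$, $y^{(1)}$, $x^{(2)}$, $y^{(2)}/\delta$ extend smoothly to $\delta=0$. Their values there are $t/\sqrt\rho$, $\sqrt\rho\,\mathbf 1$, $w$, $w'$.

Let $X_i$ be the real $2\times2$ matrix with $j$th row $(\operatorname{Re}x_i^{(j)},\operatorname{Im}x_i^{(j)})$. Define $Y_i$ likewise, and put $Q_i=-\delta^{-1}X_i^TY_i$. It suffices to make every $Q_i$ symmetric positive definite. Indeed, $X_i$ is then invertible, and
$$H_i=-Y_iX_i^{-1}=\delta X_i^{-T}Q_iX_i^{-1}$$
is symmetric positive definite with $H_ix_i=-y_i$.

At $\delta=0$,
$$Q_i=-\begin{bmatrix}\operatorname{Re}t_i+\alpha_i\operatorname{Re}w_i'&\alpha_i\operatorname{Im}w_i'\\ \operatorname{Im}t_i+\beta_i\operatorname{Re}w_i'&\beta_i\operatorname{Im}w_i'\end{bmatrix}.$$

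*Symmetry.* We need $\operatorname{Im}t_i=\alpha_i\operatorname{Im}w_i'-\beta_i\operatorname{Re}w_i'$ for all $i$. The map $(\rho,\operatorname{Im}a)\mapsto\operatorname{Im}t$ is a linear isomorphism from $\mathbb R\times\mathbf 1^\perp$ onto $\mathbb R^N$. So these equations have a unique, nondegenerate solution. Summing them gives $\rho=\kappa\Lambda/N>0$.

*Positivity.* By the choice of $\operatorname{Re}a$, the entries $(Q_i)_{11}$ can take any values with sum $-\Lambda\cos\varphi-\alpha^T\operatorname{Re}w'$. So all $Q_i$ can be made positive definite if all $(Q_i)_{22}>0$ and
$$-\Lambda\cos\varphi-\alpha^T\operatorname{Re}w'>\sum_i(Q_i)_{12}^2/(Q_i)_{22}.$$
At $\varphi=\pi/2$ we have $w'=-K\beta+\mathbf ig$, and these conditions follow from (12) and (13). By continuity they hold for $\varphi$ near $\pi/2$.

Fix $\varphi$ and $\operatorname{Re}a$ accordingly. For every small $\delta>0$, the implicit function theorem gives nearby $(\rho,\operatorname{Im}a)$ for which all $Q_i$ are symmetric. They remain positive definite by continuity. ∎

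**Lemma 5.** Let $M$ be a real rational matrix of the form (5), with $\kappa>0$ and $K\ne K^T$. Then some $s$ with $\operatorname{Re}s>0$ is critical. If $M$ comes from an admissible protocol, then some $\mathbf i\nu$ with $\nu>0$ is also critical.

*Proof:* Write $K=S+U$ with $S$ symmetric and $U\ne0$ skew-symmetric.

*Case 1: $S\succeq0$.* Choose a difference $\beta^0$ of two coordinate vectors, with entries $1$ at $j$ and $-1$ at $l$, such that $U\beta^0\neq0$. Put $\alpha=U\beta^0-t\beta^0$, with $t$ chosen so that $\alpha^TS\beta^0=0$. This is possible because either $S\beta^0=0$ or $(\beta^0)^TS\beta^0>0$. Then
$$\alpha^TK\beta^0=\|U\beta^0\|^2=-(\beta^0)^TK\alpha>0.$$
In particular $(K\alpha)_j<(K\alpha)_l$. Choose $c_0$ so that $g_j<0<g_l$ and no $g_i$ vanishes. Replace each zero entry of $\beta^0$ by $-\varepsilon g_i$, and adjust entry $j$ to keep the sum zero. For small $\varepsilon$, the resulting $\beta$ satisfies (12), and Lemma 4(b) applies.

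*Case 2: $S\not\succeq0$.* Choose a real $w\perp\mathbf 1$ with $N/\kappa+w^TKw<0$. Use (14) with $s=\delta$, $\rho=1$, $c_0=0$ and real $a$. Then $x_i,y_i\in\mathbb R^2$, and
$$\delta^{-1}x_i^Ty_i\to1/\kappa+a_i+w_i(Kw)_i\qquad(\delta\to0).$$
Choose $a$ to make these limits equal, hence negative. For small $\delta$, the matrix
$$H_i=I-\frac{x_ix_i^T}{\|x_i\|^2}-\frac{y_iy_i^T}{x_i^Ty_i}$$
is positive definite and maps $x_i$ to $-y_i$. So $\delta$ is critical.

*Passage to the imaginary axis.* Let the protocol be admissible, and let $H$ be as just constructed. For $t\in[0,1]$ put
$$H(t)=(1-t)H+thI,\qquad\Delta_t(s)=\det(H(t)+M(s)\otimes I_2),$$
where $h>\sup_{\operatorname{Re}s\ge0}\|W(s)\|$. Since $\operatorname{Re}(\kappa/s)\ge0$ on the closed right half-plane, $\Delta_1$ has no zero there, whereas $\Delta_0$ has one in the interior.

By (P3), $\operatorname{He}M(\infty)\succeq0$. So the zeros of $\Delta_t$ are bounded uniformly in $t$.

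They also stay away from $0$. Otherwise, take unit null vectors along a sequence $s\to0$, and pass to limits $x$ and $t$. The term $\kappa J/s$ forces $Jx=0$, and $M_\perp(0)=0$ gives $\Pi H(t)x=0$. Then $x^HH(t)x=0$, which is impossible.

If no $\Delta_t$ vanished on the imaginary axis, the argument principle on a half-annulus would make the number of right half-plane zeros independent of $t$. Hence some $\Delta_t(\mathbf i\nu)=0$ with $\nu\ne0$. By conjugation we may take $\nu>0$. ∎

We can now determine $r^*$.

**Theorem 2.** For every strongly connected weight-balanced digraph,
$$r^*(\mathcal G)=\begin{cases}1&\text{if }L=\lambda\Pi\text{ for some }\lambda>0,\\2&\text{if this fails but (9) holds for some real }q,\\3&\text{otherwise.}\end{cases}$$
In the third case, for every admissible protocol with at most two messages there are strongly convex quadratic costs on $\mathbb R^2$ and a disturbance frequency for which no residual controller solves (3).

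Moreover, if one protocol with at most two messages is cost-independent for both $L$ and $tL$, for some positive $t\ne1$, then $L=L^T$.

*Proof:* Theorem 1 gives the upper bounds. For the lower bounds, take an admissible protocol with $r\le2$. Write the transfer matrix of one agent from $(e_i,\ell_i)$ to $(y_i,w_i)$ as
$$\begin{bmatrix}m_0&P\\Q&T\end{bmatrix},$$
where $T$ is $r\times r$. The corner entry is $m_0$ because $\ell=0$ when all agents agree. By Lemma 1, every entry has at most a simple pole at $0$. The network has
$$M=m_0I+(L\otimes P)(I-L\otimes T)^{-1}(I\otimes Q).$$

Let $\Delta(s,\lambda)=\det(I-\lambda T(s))$. Define real rational functions $n_1,n_2$ by
$$m_0\Delta+\lambda P\operatorname{adj}(I-\lambda T)Q=m_0+n_1\lambda+n_2\lambda^2.$$
Here $n_j=0$ for $j>r$. The adjugate identity is polynomial in $\lambda$, so it remains valid with $L$ in place of $\lambda$. Hence
$$\Delta(s,L)M_\perp(s)=m_0(s)\Pi+n_1(s)L+n_2(s)L^2.$$

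We have $\Delta(s,L)=\delta_0L^2/s^2+O(1/s)$ for a real $\delta_0$, which is zero if $r\le1$. Taking residues at $s=0$ and using (5) gives
$$\delta_0L^2K=\kappa\Pi+\rho_1L+\rho_2L^2,\tag{15}$$
where $\rho_j$ is the residue of $n_j$. The four scalars in (15) depend only on the matrices in (4).

If $r=0$, (15) contradicts $\kappa>0$. If $r=1$, it reads $\kappa\Pi+\rho_1L=0$, so $L$ is a multiple of $\Pi$. For any $r\le2$, it gives
$$\delta_0K=\kappa(L^{-2}+qL^{-1})+\rho_2\Pi,\qquad q=\rho_1/\kappa.$$
If (9) fails for this $q$, then $K\ne K^T$. Lemmas 5 and 3 then provide the stated costs and frequency. This proves the formula for $r^*$.

For the last claim, both $L^{-2}+qL^{-1}$ and $L^{-2}+tqL^{-1}$ must be symmetric. Hence $L^2$ is symmetric. If $S,U$ are the symmetric and skew parts of $L$, this says $SU+US=0$. Since $S\succ0$ on $\mathbf 1^\perp$, this Lyapunov equation forces $U=0$. ∎

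**Example 1.** Undirected graphs satisfy (9) with $q=0$. The one-way ring with unit weights has $L^TL=L+L^T$, so it satisfies (9) with $q=-1$.

Now take a ring with $N\ge5$ and different positive weights $a,a'$ in the two directions. Its Laplacian is normal, with eigenvalues
$$\lambda=(a+a')(1-\cos\varphi)+\mathbf i(a-a')\sin\varphi,\qquad\varphi=2\pi j/N.$$
Condition (9) requires $2\operatorname{Re}\lambda+q|\lambda|^2=0$ for every nonreal $\lambda$. However,
$$\frac{|\lambda|^2}{\operatorname{Re}\lambda}=\frac{2(a^2+a'^2)-4aa'\cos\varphi}{a+a'}$$
differs for $j=1$ and $j=2$. So $r^*=3$.

For this ring, the skew part of $L^TL^2$ is nonzero, and the skew part of $L^2$ is not a multiple of it. The Gram determinant of these two skew parts is therefore a nonzero polynomial in $L$. Consequently, for each $N\ge5$, Lebesgue-almost every weight-balanced Laplacian has $r^*=3$.

### D. Limits of the Two-Message Algorithm

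With gains $k_1,k_2>0$, the protocol of [1] is
$$\dot y=k_1(Lz+e)-k_2Ly,\qquad\dot z=-(Lz+e).\tag{16}$$
It is admissible on every $\mathcal G$, with
$$M(s)=k_1s(sI+k_2L)^{-1}(sI+L)^{-1},\quad W=M_\perp,\quad K=\frac{k_1}{k_2}L^{-2}.$$
The following lemma lets us apply Lemma 4(a) on every nonsymmetric graph.

**Lemma 6.** If $L\ne L^T$ and $R=L^2$, there are $w\in\mathbb R^N$ and an index $i$ with $w^TRw>0$ and $(Rw)_i(R^Tw)_i<0$.

*Proof:* A balanced graph on two nodes is symmetric, so $N\ge3$. Let $S,U$ be the symmetric and skew parts of $R$. The end of the proof of Theorem 2 shows that $U\ne0$. Nonnegativity and balance of the weights give, for $j\ne l$,
$$S_{jj}\ge L_{jj}^2>0,\qquad R_{jl}\le\sum_ma_{jm}a_{ml}\le L_{jj}L_{ll}.\tag{17}$$

Suppose first that $Sw^0=0$ for some $w^0\notin\operatorname{span}\mathbf 1$. Then $Rw^0=-R^Tw^0\ne0$. Adding a small $\varepsilon$ to the first entry of $w^0$ gives a suitable $w$, since $w^TRw=\varepsilon^2S_{11}$.

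Now let $\ker S=\operatorname{span}\mathbf 1$. We claim that $S$ has at least two positive eigenvalues. Otherwise $S=\pi\pi^T-P$ for a vector $\pi$ and a matrix $P\succeq0$. By (17), no entry of $\pi$ is zero, so two entries $\pi_j,\pi_l$ have the same sign. Let $w$ have entries $\pi_l$ at $j$, $-\pi_j$ at $l$, and zero elsewhere. Then $\pi^Tw=0$, and (17) gives
$$-w^TPw=w^TSw\ge(\pi_lL_{jj}-\pi_jL_{ll})^2\ge0.$$
Thus $Pw=0$ and $Sw=0$. This is a contradiction, because $w\neq0$ has a zero entry.

Choose a nonzero row $i$ of $U$. By the claim, the hyperplane $(Sw)_i=0$ contains a nonempty relatively open set on which $w^TSw>0$. Row $i$ of $U$ is not a multiple of row $i$ of $S$, since $U_{ii}=0\ne S_{ii}$. So this set contains a $w$ with $(Uw)_i\ne0$. For this vector, $(Rw)_i(R^Tw)_i=-(Uw)_i^2<0$. ∎

**Theorem 3.** Let $L\ne L^T$, and fix any $k_1,k_2>0$ in (16).

(a) For every sufficiently small frequency $\nu>0$, there are strongly convex quadratic costs on $\mathbb R^2$ for which no residual controller solves (3) with $p(s)=s^2+\nu^2$.

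(b) For every controller (6), there are such costs for which $x$ is exponentially unstable, even without disturbances.

*Proof:* (a) Take $w$ and $i$ from Lemma 6. No row of $R$ vanishes, so after a small perturbation of $w$, all entries of $\beta=Rw$ are nonzero. Choose $g$ with $\beta_jg_j<0$ for all $j$. Then $g_i$ has the sign of $(R^Tw)_i$, so we can enlarge $|g_i|$ until $g^TR^Tw>0$.

Put $\alpha=(k_2/k_1)Rg$ and $c_0=\bar g$. Then
$$K\alpha+c_0\mathbf 1=g,\qquad\alpha^TK\beta=g^TR^Tw>0,\qquad\beta^TK\beta=\frac{k_1}{k_2}w^TRw>0.$$
Lemmas 4(a) and 3 apply.

(b) Put $\tilde M(s)=M(s)+k^{-1}s\,(1+\Psi(sI-F)^{-1}G)I$. This matrix has the form (5), with $K$ changed by a multiple of $\Pi$. By Lemma 5, there are $H$, $\hat x\ne0$ and $s$ with $\operatorname{Re}s>0$ such that $(H+\tilde M(s)\otimes I_2)\hat x=0$. Substitution shows that $x=\operatorname{Re}(\hat xe^{st})$ is part of a solution of (2), (6), (16) with $b=d=0$. ∎

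The gains of (16) must therefore depend on the costs. The last theorem gives the exact threshold in terms of $\omega$ and $\hat\lambda_2$.

**Theorem 4.** Fix positive numbers $k_1,k_2,\omega,\hat\lambda_2$, and use protocol (16).

(a) Suppose that $\omega|k_2-1|\hat\lambda_2>2k_1$. Put $\mu_0=2k_1/(|k_2-1|\hat\lambda_2)$, and use (6) with $k>k_0/(\omega-\mu_0)$. Then $x\to x^*$ exponentially on every $\mathcal G$ with this $\hat\lambda_2$, for all costs satisfying Assumption 1 with this $\omega$ and any $\theta$.

(b) Suppose that $\omega|k_2-1|\hat\lambda_2<2k_1$. Then there are a one-way ring with this $\hat\lambda_2$, identical scalar costs $hx^2/2$ with $h>\omega$, and a disturbance frequency for which no residual controller solves (3).

*Proof:* Put $\gamma=\hat\lambda_2/2$. For $k_2\ne1$,
$$M(s)=\frac{k_1}{k_2-1}\Big[k_2(sI+k_2L)^{-1}-(sI+L)^{-1}\Big].\tag{18}$$

(a) By (1) and (18), $\operatorname{He}W(\mathbf i\nu)\succeq-\mu_0I$. Apply Lemma 2 with $\mu=\mu_0+k_0/k$.

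(b) Give the one-way ring the weight $\gamma/(1-\cos(2\pi/N))$. It has the required $\hat\lambda_2$. It also has the eigenvalue $\lambda=\gamma-\mathbf i\Omega$, where $\Omega=\gamma\cot(\pi/N)\to\infty$ as $N\to\infty$.

Let $m(t)$ be the corresponding eigenvalue of $M(\mathbf i\nu)$ at $\nu=\min\{1,k_2\}(\Omega+t)$. Uniformly for bounded $t$, as $N\to\infty$,
$$m(t)\to-\frac{k_1}{|k_2-1|(\gamma+\mathbf it)}\quad(k_2\ne1),\qquad\frac{m(t)}\Omega\to\frac{\mathbf ik_1}{(\gamma+\mathbf it)^2}\quad(k_2=1).$$
The imaginary part of the first limit changes sign at $t=0$, where the limit is less than $-\omega$. That of the second changes sign at $t=-\gamma$, where the limit is negative.

For large $N$, the intermediate value theorem therefore gives a $t$ with $\nu>0$ for which $h=-m(t)$ is real and exceeds $\omega$. Then $hI+M(\mathbf i\nu)$ is singular, and Lemma 3 applies with $n=1$. ∎

## IV. CONCLUSIONS

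Within the class of admissible linear price protocols with residual controllers, the number of messages needed for cost-independent resource allocation has been determined on every strongly connected weight-balanced digraph. Three messages always suffice, with exponential convergence under exosystem disturbances. Two suffice exactly when (9) holds for some $q$, and on a nonsymmetric graph a given two-message design works for at most one common scaling of the weights. The protocol of [1] is not cost-independent on any nonsymmetric graph, and its gain threshold in terms of $\omega$ and $\hat\lambda_2$ is now known exactly, apart from the case of equality. The minimum for a single resource, and for protocols that mix resources, is not determined here.

## REFERENCES

[1] S. Li, Z. Deng, and X. Nian, "Distributed resource allocation algorithm for disturbed multi-agent systems over weight-balanced digraphs," in *Proc. MTNS*, 2018.

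[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[3] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[4] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] Z. Deng, S. Liang, and Y. Hong, "Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs," *IEEE Trans. Cybern.*, vol. 48, 2018.

[6] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468.

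[7] D. Yue, S. Baldi, J. Cao, Q. Li, and B. De Schutter, "Distributed adaptive resource allocation: An uncertain saddle-point dynamics viewpoint," *IEEE/CAA J. Autom. Sinica*, vol. 10, 2023.

[8] A. Cherukuri and J. Cortés, "Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment," *Automatica*, vol. 74, 2016.

[9] X. Wang, P. Yi, and Y. Hong, "Dynamic optimization for multi-agent systems with external disturbances," *Control Theory Technol.*, vol. 12, 2014.

[10] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Syst. Mag.*, vol. 39, 2019.

[11] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

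[12] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.
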